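\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\eps{\varepsilon}
\def\EE{\mathbb{E}}
\def\cT{\mathcal{T}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cN{\mathcal{N}}
\def\CP{\mathcal{CP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Lower Bounds for Max-norm Clustering\\ and its Tighter Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on the cluster sizes that the max-norm relaxation of Jalali and Srebro, and its tightenings, can recover exactly under random noise. The bounds hold for arbitrary size profiles. They are tight up to constants for the max-norm and completely positive relaxations, and up to logarithms for the semidefinite ones in between. Together with the trace-norm, this gives four polynomially separated thresholds.
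\end{abstract}

\section{Introduction}
In correlation clustering \cite{BBC} one is given an affinity matrix $A$ on $n$ nodes and looks for the partition whose incidence matrix $K$ minimizes the disagreement $\|A-K\|_1$. Jalali and Srebro \cite{JS} relax the set of incidence matrices to the unit ball of the max-norm. They argue that this improves on the trace-norm, above all when the clusters are unbalanced. They then tighten the relaxation by requiring $K$ to be positive semidefinite, then also non-negative, and finally completely positive. Their evidence that tightening helps recovery is experimental.

We ask how much each of these steps can gain. We plant $k$ clusters of arbitrary sizes and flip each affinity independently with probability $p=(1-\eps)/2$ (Section~\ref{sec:setup}). The answer is easiest to state when one cluster is small and the others are large. Up to logarithmic factors, the following size of the small cluster is then necessary and sufficient for exact recovery.

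\begin{center}
\begin{tabular}{lcc}
Relaxation & Threshold & $\eps=n^{-0.1},\ k=n^{0.3}$\\\hline
trace-norm & $\sqrt n/\eps$ & $n^{0.6}$\\
max-norm & $k/\eps^2$ & $n^{0.5}$\\
semidefinite, with or without $K\ge0$ & $\min\{k/\eps^2,\,1/\eps^4\}$ & $n^{0.4}$\\
completely positive & $1/\eps^2$ & $n^{0.2}$
\end{tabular}
\end{center}

Sufficiency in the first row is due to \cite{CJSX}, and the other entries are proved here. The max-norm does tolerate arbitrary imbalance, but it needs every cluster to be large compared with the \emph{number} of clusters (Section~\ref{sec:max}). Our main lower bound concerns the semidefinite relaxations (Section~\ref{sec:tight}). It says that the reciprocals of the sizes of the small clusters must sum to at most about $\eps^4$. Complete positivity removes this restriction.

\subsection{Relationship to Earlier Recovery Guarantees}
The guarantee stated in \cite{JS} is deterministic. It asks that each node disagree with less than a $1/(k+1)$ fraction of each cluster, and it limits the imbalance. At a constant flip probability it therefore covers only boundedly many clusters of comparable sizes. We do not use it.

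For random noise, Mathieu and Schudy \cite{MS} recover clusters of size $\tilde\Omega(\sqrt n)$ by an SDP with triangle inequalities. Chen, Jalali, Sanghavi and Xu \cite{CJSX} show that the trace-norm succeeds when all clusters have size $\Omega(\sqrt n\log n/\eps)$. They remark that it seems hard to decide whether the SDP of \cite{MS} can succeed where theirs fails. Section~\ref{sec:trace} gives such a separation. Amin Jalali, Han, Dumitriu and Fazel \cite{JHDF} recover very small clusters by a convex program, in a model where small clusters are denser than large ones.

The closest lower bounds we know concern clusters of equal size. They are due to Chen and Xu \cite{CX}, to Hajek, Wu and Xu \cite{HWX}, and, with sharp constants for logarithmically many clusters, to Guo, Fang and Lu \cite{GFL}. As in \cite{GFL}, we disprove optimality by perturbing the planted Gram vectors. With equal sizes the first three levels of the table coincide up to logarithms, so those results cannot distinguish them.

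\subsection{Other Approaches to Small Clusters}
Ailon, Chen and Xu \cite{ACX} and Zurek and Chen \cite{ZC} use regularized programs that find the large clusters and ignore the rest. The large clusters are then deleted and the procedure is repeated. In the example of the table, one round of \cite{ZC} finds all the large clusters, and the small cluster is what remains. Our bounds show that the polynomial-time relaxations of \cite{JS} are polynomially weaker than this. The obstruction thus belongs to the relaxations and does not come from computational hardness.

\section{Problem Setup}\label{sec:setup}
The nodes are divided into $k\ge2$ clusters $C_1,\dots,C_k$ of sizes $m_1\le\dots\le m_k$, with incidence matrix $K^*$. The symmetric binary matrix $A$ is obtained from $K^*$ by flipping each off-diagonal pair independently with probability $p$. We fix $p_0>0$, allow any $p\in[p_0,1/2)$, and put $\eps=1-2p$.

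Let $D(K)=\|A-K\|_1=\sum_{u,v}|A_{uv}-K_{uv}|$, and let $\|R\|_{\infty,2}$ be the largest Euclidean norm of a row of $R$. The relaxations compared in \cite{JS} minimize $D$ over the decreasing chain of sets
\begin{align*}
\cT&=\{K:\|K\|_*\le n\} &&\text{(trace-norm)},\\
\cM&=\{R_1R_2^T:\|R_1\|_{\infty,2},\|R_2\|_{\infty,2}\le1\} &&\text{(max-norm)},\\
\cP&=\{RR^T:\|R\|_{\infty,2}\le1\} &&\text{(semidefinite)},\\
\cN&=\{K\in\cP:K\ge0\} &&\text{(doubly non-negative)},\\
\CP&=\{RR^T:\|R\|_{\infty,2}\le1,\ R\ge0\} &&\text{(completely positive)}.
\end{align*}
The factors may have any number of columns, and $\ge$ is entrywise. All five sets contain $K^*$. A set \textbf{succeeds} if $K^*$ is the unique minimizer of $D$ on it. It \textbf{fails} if it contains a $K$ with $D(K)<D(K^*)$. Success passes to smaller sets containing $K^*$, and failure passes to larger sets.

Failure also rules out two variants considered in \cite{JS}. Their linear objective is at most $D$, with equality at $K^*$. Their norm-penalized programs fail for every choice of weight, since the improving matrix has norm no larger than that of $K^*$. Our statements concern exactness of the relaxation, and we make no claim about rounding an inexact solution.

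Throughout, $\kappa$ is a sufficiently large constant depending only on $p_0$. An event holds \emph{w.h.p.} if its probability tends to one as $n\to\infty$, uniformly over $p$, $k$ and the sizes.

\section{Max-Norm Relaxation}\label{sec:max}

\subsection{Recovery Threshold}
We begin with a limit shared by all five relaxations.

\begin{lemma}\label{lem:floor}
If $\eps^2m_1\le p_0\log n$, then $\CP$ fails w.h.p.
\end{lemma}

For the max-norm there is exactly one further requirement.

\begin{theorem}\label{thm:max}
If $\eps^2m_1\le(k+\log n)/\kappa$, then $\cM$ fails w.h.p. If $\eps^2m_1\ge\kappa(k+\log n)$, then $\cM$ succeeds w.h.p.
\end{theorem}

\noindent{\bf Remark 1:} The sizes $m_2,\dots,m_k$ do not appear. A node of $C_j$ resists being moved with strength about $\eps m_j$, and a node of $C_1$ has about $pm_j$ false neighbors in $C_j$. The two factors $m_j$ cancel, so every other cluster pulls equally hard on $C_1$.

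\medskip
\noindent{\bf Remark 2:} The improving matrix in the proof has entries in $[0,1]$ and can be symmetrized. Adding symmetry and box constraints to $\cM$ therefore leaves Theorem~\ref{thm:max} unchanged.

\subsection{Comparison to the Trace-Norm}\label{sec:trace}

\begin{lemma}\label{lem:trace}
If $\eps m_1\le\sqrt n/\kappa$, then $\cT$ fails w.h.p.
\end{lemma}

Take $p$ fixed and $k=O(\log n)$. The max-norm then recovers clusters of size $\Theta(\log n)$, and hence so does the tighter SDP of \cite{MS}. The trace-norm needs size $\Omega(\sqrt n)$. When $k$ is of order $\sqrt n$, on the other hand, Theorem~\ref{thm:max} and \cite{CJSX} show that the max-norm gains at most a logarithmic factor, however unbalanced the clusters are.

\section{Tighter Relaxations}\label{sec:tight}

\subsection{Semidefinite Relaxations}
The sets $\cP$ and $\cN$ are governed by the truncated harmonic sum
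\[
h(s)=\frac1{\eps^4}\sum_{i:\ \eps^2m_i\le s}\frac1{m_i}.
\]

\begin{theorem}\label{thm:lower}
The following hold for every size profile.
\begin{itemize}
\item[(a)] If $h(k/\kappa)\ge\kappa\log(2/\eps)$, then $\cP$ fails w.h.p.
\item[(b)] If $h(k/\kappa)\ge\kappa\log n$, then $\cN$ fails w.h.p.
\item[(c)] If $h(s)\ge\kappa\log s/\log k$ for some $2\le s\le k^{1/4}$, then $\cN$ fails w.h.p.
\end{itemize}
\end{theorem}

The next theorem shows that this is the right quantity. Its condition matches Lemma~\ref{lem:floor} and Theorem~\ref{thm:lower} up to logarithmic factors in the cluster sizes.

\begin{theorem}\label{thm:upper}
If $\eps^2m_1\ge\kappa\log n$ and $h(\kappa k)\le1/(\kappa\log n)$, then $\cP$ succeeds w.h.p.
\end{theorem}

\noindent{\bf Remark 3:} Fix $p$ and let $H=\sum_i1/m_i$. The clusters omitted from $h(k/\kappa)$ contribute at most $\kappa\eps^2$ to $H$. So there are constants $c,c'$, depending on $p$, such that $\cP$ succeeds when $H\le c/\log n$ and fails when $H\ge c'$. No criterion in terms of $H$ alone can narrow this window beyond constants. Equal sizes can succeed with $H=\Omega(1)$ by Theorem~\ref{thm:max}, and two clusters can fail with $H=O(1/\log n)$ by Lemma~\ref{lem:floor}.

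\medskip
\noindent{\bf Remark 4:} The logarithm in the condition on $h$ in Theorem~\ref{thm:upper} is needed even far above the limit of Lemma~\ref{lem:floor}. Fix $p$, take $k\approx n^{1/3}$, and let some clusters have size about $\log^3n$ and the rest about $n^{2/3}$. Part (c) gives failure already when $h(\kappa k)$ is of order $\log\log n/\log n$. We do not determine the threshold up to constants for every profile.

\subsection{Completely Positive Relaxation}

\begin{theorem}\label{thm:cp}
If $\eps^2m_1\ge\kappa\log n$, then $\CP$ succeeds w.h.p.
\end{theorem}

This matches Lemma~\ref{lem:floor} for every profile. For equal sizes it is also the order of the information-theoretic threshold \cite{CX}. It does not yield an efficient algorithm, and membership in the completely positive cone is NP-hard \cite{DG}.

\subsection{Comparison of the Relaxations}
Although $A$ is symmetric, passing from $\cM$ to $\cP$ can lower the threshold exponentially. Fix $p$, and take one small cluster together with equal clusters whose size is a large constant times $\sqrt n$. Then $\cM$ needs $m_1=\Omega(\sqrt n)$, while $\cP$ succeeds with $m_1=O(\log n)$.

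Deleting large clusters one scale at a time suggests that a condition such as $\eps^2m_i\gg i+\log n$ for all $i$ should suffice. For $\cP$ and $\cN$ this is false in two ways. First, a single small cluster may need size about $\eps^{-4}$, as in the table. Second, the effects of different scales add up. Fix $p$ and any large integer $t$, and let $m_i=t(i+\lceil k^{1/8}\rceil)$. The clusters with sizes in any one interval $[m,2m]$ would be recovered on their own, by Theorem~\ref{thm:max}. But $h(k^{1/4})$ grows like $\log k$, so $\cN$ fails on the whole instance.

Finally, for fixed $p$ and equal sizes, Theorem~\ref{thm:lower}(b) shows that $\cN$ needs size $\Omega(\sqrt{n/\log n})$, while $\CP$ needs only $O(\log n)$.

\appendix

\section{Notation and Standard Estimates}
Constants in $O(\cdot)$ depend only on $p_0$, and never on $\kappa$. The one exception is remainders in a step size $t$, which tends to zero after the instance is fixed. We take $n$ large, and $\|\cdot\|$ denotes the spectral or Euclidean norm.

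Let $c(u)$ be the index of the cluster of $u$, let $m(u)=m_{c(u)}$, and let $M=\diag(m(u))$. Write $u\sim v$ if $c(u)=c(v)$, including when $u=v$. The block $C_i\times C_j$ of a matrix $X$ is $X^{ij}$. We write $J$ for an all-ones matrix and $\circ$ for the entrywise product. Let $P$ be the orthogonal projection that subtracts from a vector its mean on each cluster. It commutes with $M$. Put
\[
W=2A-J,\qquad W_{\rm in}=W\circ K^*,\qquad \lambda_u=\sum_{v\sim u}W_{uv},
\]
and let $\Lambda=\diag(\lambda_u)$ and $L=\Lambda-W_{\rm in}$. Since $L$ annihilates the cluster indicators, $L=PLP$.

Define $\ell_{uv}(x)=-x$ if $A_{uv}=1$ and $\ell_{uv}(x)=|x|$ otherwise. Comparing entries, and summing over ordered pairs, gives
\begin{equation}\label{eq:obj}
D(K)-D(K^*)\ \ge\ \sum_{u\sim v}W_{uv}(1-K_{uv})+\sum_{u\not\sim v}\ell_{uv}(K_{uv}).
\end{equation}
Equality holds if all entries of $K$ are at most $1$ and those inside clusters are non-negative.

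Besides the Hoeffding and Azuma inequalities we use two published bounds. For a symmetric matrix, independence refers to the entries on and above the diagonal.
\begin{itemize}
\item[(F1)] An $a\times a'$ matrix, or a symmetric one, with independent centered entries of sub-Gaussian norm $O(1)$ has norm $O(\sqrt a+\sqrt{a'}+x)$ with probability at least $1-4e^{-x^2}$ \cite[Theorem 4.4.5, Corollary 4.4.8]{Ver}.
\item[(F2)] Let $X$ be symmetric of order at most $n$, with independent centered entries, $|X_{uv}|\le\beta$, and $\sum_v\EE X_{uv}^2\le\sigma^2$ for all $u$. Then $\|X\|=O(\sigma+\beta\sqrt{\log n})$ with probability at least $1-n^{-10}$ \cite[Corollary 3.12, Remark 3.13]{BvH}.
\end{itemize}

The matrix $W^{ii}-\eps J$ is $(1-\eps)I$ plus a centered matrix. By (F1) and Hoeffding's inequality, w.h.p. its norm and its row sums are $O(\sqrt{m_i\log n})$ for all $i$. Hence, if $\eps^2m_1\ge\tau\log n$, then w.h.p. the following hold with $\gamma=O(\tau^{-1/2})$:
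\begin{equation}\label{eq:in}
\begin{gathered}
|\lambda_u-\eps m(u)|\le\gamma\eps m(u),\qquad \Lambda+W_{\rm in}\succeq(1-\gamma)\eps M,\\
(1-\gamma)\eps MP\preceq L\preceq(1+\gamma)\eps MP.
\end{gathered}
\end{equation}

\section{Proofs of Lemmas \ref{lem:floor} and \ref{lem:trace} and of the Lower Bound in Theorem \ref{thm:max}}
Let $e_0,e_1,\dots,e_k$ be standard basis vectors. The \emph{planted factor} of $K^*$ has $e_{c(u)}$ as its row $u$.

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
For $v\notin C_1$ consider the event $\sum_{u\in C_1}W_{uv}>0$, and let $\pi$ be its probability. If these $m_1$ signs were uniform, the event would have probability at least $1/4$. The likelihood ratio of the uniform law to the true law has second moment $(4p(1-p))^{-m_1}$ under the true law. By Cauchy--Schwarz,
\[
\frac1{16}\le\pi\Big(1+\frac{\eps^2}{4p(1-p)}\Big)^{m_1}\le\pi\, e^{\eps^2m_1/(2p_0)}\le\pi\sqrt n .
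\]
There are at least $n/2$ nodes outside $C_1$, and their events are independent. So w.h.p. the event occurs for some $v$. Replace row $v$ of the planted factor by $\cos t\,e_{c(v)}+\sin t\,e_1$. The resulting matrix lies in $\CP$, and $D$ changes by $-2t\sum_{u\in C_1}W_{uv}+O(t^2)$. This is negative for small $t>0$.
\end{proof}

In all remaining lower bounds we may therefore assume $\eps^2m_1>p_0\log n$. By \eqref{eq:in} there is a constant $\rho=\rho(p_0)$ such that w.h.p.
\begin{equation}\label{eq:rho}
\lambda_u\le\rho\eps m(u)\ \text{ for all }u,\qquad L\preceq\rho\eps M.
\end{equation}
Also, if $V$ is a union of $k'$ clusters and $u\notin V$, Hoeffding's inequality gives
\begin{equation}\label{eq:nbr}
\Pr\Big[\sum_{v\in V}\frac{A_{uv}}{m(v)}<\frac{pk'}2\Big]\le e^{-p^2k'm_1/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $\nu$ be the number of non-zero entries of $A-K^*$. Then $\|A-K^*\|_*\le\sqrt{n\nu}$, and w.h.p. $\nu\ge pn^2/2$. For small $t>0$ set
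\[
K=K^*+t(A-K^*)-\frac{t\sqrt{n\nu}}{m_1}\mathbf 1_{C_1}\mathbf 1_{C_1}^T .
\]
The last term lowers the trace-norm of $K^*$ by $t\sqrt{n\nu}$, so $K\in\cT$. By the equality case of \eqref{eq:obj} and by \eqref{eq:rho}, $D(K)-D(K^*)\le t(-\nu+\rho\eps m_1\sqrt{n\nu})$. This is negative once $\rho\eps m_1<\sqrt{pn/2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:max}]
For $\kappa\ge2/p_0$ our assumptions give $\eps^2m_1\le2k/\kappa$. Fix $u\in C_1$ and let $S=\{v\notin C_1:A_{uv}=1\}$. By \eqref{eq:nbr}, w.h.p. $\sum_{v\in S}1/m(v)\ge pk/4$.

Start with both $R_1$ and $R_2$ equal to the planted factor. In $R_1$, replace row $u$ by $\cos t\,e_1+\sin t\,e_0$. In $R_2$, replace each row $v\in S$ by $\cos t_v\,e_{c(v)}+\sin t_v\,e_0$, where $t_v=t/(\rho\eps m(v))$. Then $K=R_1R_2^T\in\cM$. Its only non-zero entries between clusters are the $K_{uv}$ with $v\in S$. Therefore
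\begin{align*}
D(K)-D(K^*)&=\lambda_u(1-\cos t)+\sum_{v\in S}\big[\lambda_v(1-\cos t_v)-\sin t\sin t_v\big]\\
&\le\frac{t^2}2\Big(\rho\eps m_1-\frac{pk}{4\rho\eps}\Big)+O(t^4).
\end{align*}
This is negative for small $t$ when $\kappa>8\rho^2/p_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
With a single factor $R$, moving the neighbors of $u$ in a common direction creates inner products among those neighbors, and these are costly. We move many nodes $u$ at once and pay this cost only once. The first step reduces the problem to finding a suitable positive definite kernel, in the spirit of Delsarte's method \cite{Del}. The second step constructs the kernel.

\subsection{Notation}
In parts (a) and (b) put $s=k/\kappa$. Let $\mu_u=\eps^2m(u)$ and
\[
U=\{u:c(u)\le\lceil k/2\rceil,\ \mu_u\le s\},\qquad V=\{v:c(v)>\lceil k/2\rceil\}.
\]
Because the sizes are sorted, $h_U:=\sum_{u\in U}\mu_u^{-2}\ge h(s)/2$. In particular $U$ is non-empty, so $k\ge s>p_0\log n$.

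For $u\in U$ and $v\in V$ put $a_{uv}=(A_{uv}-p)/\sigma$, where $\sigma^2=p(1-p)$. These variables are independent, with mean $0$ and variance $1$, and $a_{uv}^2\le b:=1/p_0$. For $S\subseteq U$ let $\chi_S(v)=\prod_{u\in S}a_{uv}$. A \emph{kernel} is a matrix of the form
\[
F_{vw}=\sum_{S\subseteq U}\theta_S\,\chi_S(v)\chi_S(w)\qquad(v,w\in V),
\]
with deterministic $\theta_S\in[0,1]$ and $\theta_\emptyset=1$. We abbreviate $\theta_{\{u\}}$ to $\theta_u$.

\subsection{Sufficient Conditions for Failure}

\begin{lemma}\label{lem:kernel}
Let $g=16\rho(\rho+5)/p_0^2$. Suppose that a kernel satisfies
\begin{itemize}
\item[(i)] $F_{vv}\le k$ always;
\item[(ii)] $\EE\max(-F_{vw},0)\le\eps$ for $v\ne w$;
\item[(iii)] $\sum_{u\in U}\theta_u/\mu_u\ge g$.
\end{itemize}
Then $\cP$ fails w.h.p. If also $F\ge0$ w.h.p., then $\cN$ fails w.h.p.
\end{lemma}

\begin{proof}
Take orthonormal vectors $\xi_S$, $S\subseteq U$, orthogonal to all the $e_i$. For $u\in U$ and $v\in V$ set
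\begin{gather*}
\alpha_u=\frac{p_0k\sqrt{\theta_u}}{4\rho\eps m(u)},\qquad y_u=\alpha_u\xi_{\{u\}},\qquad
z_u=\frac{p\,\alpha_u\sqrt{\theta_u}}\sigma\sum_{j>\lceil k/2\rceil}\frac{e_j}{m_j},\\
y_v=\frac1{m(v)}\sum_S\sqrt{\theta_S}\,\chi_S(v)\,\xi_S .
\end{gather*}
All other $y$'s and $z$'s are zero. Let $K\in\cP$ be the Gram matrix of the vectors $e_{c(u)}+\sqrt t\,y_u+tz_u$, each rescaled to unit length.

For $u\sim v$ we have $K_{uv}=1-\frac t2\|y_u-y_v\|^2+O(t^2)$. For $u\not\sim v$ we have $K_{uv}=(1+O(t))\,(tX_{uv}+t^2\langle z_u,z_v\rangle)$. Here $X$ is symmetric, with
\[
X_{uv}=\frac{\alpha_u\sqrt{\theta_u}\,A_{uv}}{\sigma m(v)}\quad(u\in U,\ v\in V),\qquad
X_{vw}=\frac{F_{vw}}{m(v)m(w)}\quad(v,w\in V),
\]
and it vanishes on all other pairs. Since $\langle z_u,z_v\rangle\ge0$, the matrix $K$ lies in $\cN$ for small $t$ whenever $F\ge0$.

By the equality case of \eqref{eq:obj}, the right derivative of $D(K)$ at $t=0$ is
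\[
\sum_{u,v}L_{uv}\langle y_u,y_v\rangle-2\sum_{u\in U,\,v\in V}X_{uv}+T,\qquad
T=\sum_{v,w\in V,\ v\not\sim w}\frac{\ell_{vw}(F_{vw})}{m(v)m(w)}.
\]
By \eqref{eq:rho} and (i), the first term is at most $\rho\eps\sum_{u\in U}m(u)\alpha_u^2+\rho\eps k^2$.

For the second term, apply \eqref{eq:nbr} with $k'=\lfloor k/2\rfloor\ge k/3$. A union bound over $U$ is allowed because $km_1\ge p_0^2\log^2n$. As $\sigma\le1/2$, w.h.p. the second term is at most $-\frac{p_0k}2\sum_{u\in U}\alpha_u\sqrt{\theta_u}$.

It remains to bound $T$. The $\chi_S$ are orthonormal, so for $v\ne w$
\[
\EE F_{vw}=1,\qquad \EE F_{vw}^2=\sum_S\theta_S^2\le\sum_S\theta_S=\EE F_{vv}\le k.
\]
The entry $A_{vw}$ is independent of $F_{vw}$. Hence (ii) gives
\[
\EE\,\ell_{vw}(F_{vw})=\eps+2(1-p)\,\EE\max(-F_{vw},0)\le3\eps,
\]
and $\EE T\le3\eps k^2$. Terms of $T$ indexed by disjoint pairs are independent, so
\[
\operatorname{Var}T\le4k\sum_{v\in V}\frac{k^2}{m(v)^2}\le\frac{4k^4}{m_1}\le\frac{4\eps^2k^4}{p_0\log n}.
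\]
By Chebyshev's inequality, $T\le4\eps k^2$ w.h.p. Substituting the value of $\alpha_u$, the derivative is at most
\[
\eps k^2\Big(\rho+4-\frac{p_0^2}{16\rho}\sum_{u\in U}\frac{\theta_u}{\mu_u}\Big)\le-\eps k^2<0.\qedhere
\]
\end{proof}

\subsection{Kernel Construction}
In all three parts take $\theta_u=g/(h_U\mu_u)$. Then (iii) holds, and
\begin{equation}\label{eq:theta}
\sum_{u\in U}\theta_u^2=\frac{g^2}{h_U},\qquad\sum_{u\in U}\theta_u\le gs.
\end{equation}
For a given pair $v,w$ write $\zeta_u=\theta_ua_{uv}a_{uw}$, so that $|\zeta_u|\le b\theta_u$.

\medskip\noindent\emph{Parts (a) and (b).} Let $F_{vw}=1+\sum_u\zeta_u$. For large $\kappa$, \eqref{eq:theta} gives $\theta_u\le1$ and $F_{vv}\le1+bgk/\kappa\le k$. Put $\omega=h_U/(2b^2g^2)$. For $v\ne w$ and $x\ge0$, Hoeffding's inequality gives
\[
\Pr[F_{vw}\le-x]\le e^{-\omega(1+x)^2}.
\]
Integrating, $\EE\max(-F_{vw},0)\le e^{-\omega}/(2\omega)$. In part (a) we have $\omega\ge\log(2/\eps)$, which proves (ii). In part (b) we have $\omega\ge3\log n$. This again proves (ii), since $\eps^2n\ge1$. A union bound over pairs also shows that $F\ge0$ w.h.p.

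\medskip\noindent\emph{Part (c).} Now $h_U\ge\kappa\log s/(2\log k)$ and $\mu_u>p_0\log n$, so $b\theta_u\le1$. Split $U$ into the fewest possible groups $U_1,\dots,U_q$ with $b^2\sum_{u\in U_l}\theta_u^2\le1$ for each $l$. This quantity exceeds $1/2$ for all groups but at most one, since otherwise two groups could be merged. Thus
\[
q\le1+\frac{2b^2g^2}{h_U}\le1+\frac{4b^2g^2\log k}{\kappa\log s}.
\]
Define
\[
F_{vw}=\prod_{l=1}^q\Big(1+\sum_{u\in U_l}\zeta_u+\sum_{u<u'\in U_l}\zeta_u\zeta_{u'}\Big).
\]
This is a kernel with the prescribed $\theta_u$, because each $\theta_S$ is either $\prod_{u\in S}\theta_u$ or zero. The factor with index $l$ equals
\[
\frac12\Big(1+\sum_{u\in U_l}\zeta_u\Big)^2+\frac12\Big(1-\sum_{u\in U_l}\zeta_u^2\Big)\ \ge\ 0.
\]
So $F\ge0$ always, and (ii) holds. Finally, $s\to\infty$ and $s\le k^{1/4}$, so for $\kappa\ge48b^2g^2$
\[
F_{vv}\le(1+bgs)^{2q}\le s^{3q}\le s^3k^{12b^2g^2/\kappa}\le k.
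\]
Lemma~\ref{lem:kernel} now proves all three parts.\qed

\section{Proof of Theorem \ref{thm:upper} and of the Upper Bound in Theorem \ref{thm:max}}
We first state a dual certificate, of the general form used in \cite{ABKK,PW}. We then construct it by a block Cholesky elimination that starts from the smallest cluster.

\subsection{Notation}
Let $C_1,\dots,C_r$ be the clusters with $\eps^2m_i\le\kappa k$, and call the other clusters \emph{large}. The hypotheses of Theorem~\ref{thm:upper} read
\[
\eps^2m_1\ge\kappa\log n,\qquad H_r:=\sum_{i\le r}\frac1{m_i}\le\frac{\eps^4}{\kappa\log n}.
\]
Under the success hypothesis of Theorem~\ref{thm:max} they hold with $r=0$. Put $d_i=\eps m_i/4$, $d(u)=d_{c(u)}$ and $\Delta=\diag(d(u))$. By \eqref{eq:in}, w.h.p.
\begin{equation}\label{eq:in2}
\lambda_u>0\ \text{ for all }u,\qquad L\succeq3\Delta P,\qquad\Lambda+W_{\rm in}\succeq3\Delta .
\end{equation}

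\subsection{Sufficient Optimality Conditions}

\begin{lemma}\label{lem:cert}
Assume \eqref{eq:in2}. Let $Z$ be symmetric, with zero diagonal blocks, and suppose that
\begin{itemize}
\item[(a)] for $u\not\sim v$, $Z_{uv}=1$ if $A_{uv}=1$, and $|Z_{uv}|<1$ otherwise;
\item[(b)] every block of $Z$ has zero row and column sums;
\item[(c)] $Z\preceq2\Delta$.
\end{itemize}
Then $\cP$ succeeds. If also $Z\succeq-2\Delta$, then $\cM$ succeeds.
\end{lemma}

\begin{proof}
Let $K=R_1R_2^T\in\cM$, taking $R_1=R_2$ if $K\in\cP$. Put $S=(R_1+R_2)/2$, $T=(R_1-R_2)/2$ and $Q=W_{\rm in}+Z$. Since $Q$ is symmetric, $\langle Q,K\rangle=\tr S^TQS-\tr T^TQT$. By \eqref{eq:obj} and (a),
\begin{align*}
D(K)-D(K^*)\ \ge\ &\sum_u\lambda_u\big(1-\|S_u\|^2-\|T_u\|^2\big)+\tr S^T(L-Z)S\\
&+\tr T^T(\Lambda+Q)T+\sum_{u\not\sim v}(1-|Z_{uv}|)\,|K_{uv}|,
\end{align*}
where $S_u$ and $T_u$ denote rows. The first and last terms are non-negative. By (b) we have $Z=PZP$, so (c) gives $L-Z\succeq\Delta P$. In the third term, either $T=0$ or, under the extra hypothesis, $\Lambda+Q\succeq\Delta$.

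So $D(K)\le D(K^*)$ forces all four terms to vanish. Then $T=0$, and the rows of $S$ are unit vectors that are constant on clusters. Hence $K$ is constant on each block and equals $1$ on the diagonal blocks. By (a) and (b), every other block contains an entry with $|Z_{uv}|<1$, and $K$ vanishes there. Thus $K=K^*$.
\end{proof}

\subsection{Dual Variable Construction}
The following lemma enforces (b) without changing the entries fixed by (a).

\begin{lemma}\label{lem:bal}
Let $B$ and $X$ be $a\times a'$ matrices. Suppose that $0\le B\le2$, that all row and column means of $B$ are at least $1/2$, and that $\|B-J\|\le\sqrt{aa'}/4$. Then there are vectors $\phi,\psi$ such that the matrix $X_{uv}-B_{uv}(\phi_u+\psi_v)$ has zero row and column sums, and
\[
|\phi_u|\le2\Big|\frac1{a'}\sum_vX_{uv}\Big|+\frac{32\|X\|}{\sqrt{aa'}},\qquad
|\psi_v|\le2\Big|\frac1a\sum_uX_{uv}\Big|+\frac{32\|X\|}{\sqrt{aa'}}.
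\]
\end{lemma}

\begin{proof}
Let $\Phi=\sum B_{uv}(\phi_u+\psi_v)^2$, and minimize $\Phi/2-\sum X_{uv}(\phi_u+\psi_v)$. A constant can be moved from $\phi$ to $\psi$, so we may assume $\sum_u\phi_u=0$. Put $x=\|\phi\|/\sqrt a$ and $y=\|\psi\|/\sqrt{a'}$. Since $\phi^TB\psi=\phi^T(B-J)\psi$,
\[
\Phi\ge aa'(x^2+y^2-xy)/2\ge aa'(x+y)^2/8.
\]
A minimizer therefore exists, and its stationarity equations are the required zero sums. They imply
\[
\Phi=\sum X_{uv}(\phi_u+\psi_v)\le\|X\|\sqrt{aa'}\,(x+y),
\]
so $x+y\le8\|X\|/\sqrt{aa'}$. The equation for row $u$ gives $|\phi_u|/2\le|\frac1{a'}\sum_vX_{uv}|+2y$. Columns are treated in the same way.
\end{proof}

For $u\not\sim v$ let $B_{uv}=(1-A_{uv})/(1-p)$. It has mean $1$ and vanishes when $A_{uv}=1$. For $i=1,\dots,k$ in turn, define
\begin{align*}
G^{ij}&=\sum_{l\le\min(r,\,i-1)}d_l^{-1}(E^{li})^TE^{lj}&&(j\ge i),\\
X^{ij}&=(J-B^{ij})\circ(J+\widehat G^{ij}),\qquad E^{ij}=X^{ij}-\Gamma^{ij}&&(j>i).
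\end{align*}
Here $\widehat G$ is $G$ with its entries truncated to $[-\eps/4,\eps/4]$. The matrix $\Gamma^{ij}$ is the correction $B_{uv}(\phi_u+\psi_v)$ that Lemma~\ref{lem:bal} gives for $B^{ij}$ and $X^{ij}$, or zero if that lemma does not apply. Extend these matrices symmetrically, with zero diagonal blocks for $X$, $\Gamma$ and $E$. Finally set $Z^{ii}=0$ and
\[
Z^{ij}=E^{ij}-G^{ij}\qquad(i\ne j).
\]

Call the blocks $A^{ij}$, $j>i$, \emph{stage $i$}. The blocks $G^{ij}$, $j\ge i$, depend only on the stages up to $\min(r,i-1)$. Given the stages before $i$, the entries of $X$ in stage $i$ are independent, centered and bounded by $2$. Under the same conditioning, $X^{ij}$ and $\Gamma^{ij}$ are functions of $A^{ij}$ alone. Each probabilistic estimate below fails with probability $O(n^{-10})$, and there are $O(n^3)$ of them.

\medskip\noindent\emph{Step 1: the corrections are small.}
Let $i<j$. By (F1) and Hoeffding's inequality, $X^{ij}$ and $B^{ij}-J$ have norm $O(\sqrt{m_j})$, and their row and column means are $O(\sqrt{\log n/m_i})$. So Lemma~\ref{lem:bal} applies to every block, and on block $ij$
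\begin{equation}\label{eq:phi}
|\phi_u|+|\psi_v|=O\big(\sqrt{\log n/m_i}\big)=O(\eps/\sqrt\kappa).
\end{equation}
In particular each column of $\Gamma^{ij}$ has norm $O(\sqrt{\log n})$, and $\|E^{ij}\|^2=O(m_j\log n)$. It follows that, for large $\kappa$,
\begin{equation}\label{eq:Gjj}
\|G^{jj}\|=O(m_jH_r\log n/\eps)\le d_j .
\end{equation}

\noindent\emph{Step 2: no truncation occurs.}
Let $v\in C_i$ and $w\in C_j$ with $i<j$. Then
\[
G_{vw}=\sum_{l\le\min(r,\,i-1)}\frac1{d_l}\sum_{u\in C_l}(X_{uv}-\Gamma_{uv})(X_{uw}-\Gamma_{uw}).
\]
Reveal the stages in order, one row $u$ at a time. The terms $X_{uv}X_{uw}/d(u)$ are martingale differences bounded by $4/d(u)$, and $\sum_ud(u)^{-2}\le16H_r/\eps^2$. By Azuma's inequality their sum is $O(\sqrt{H_r\log n}/\eps)$.

Next fix $l$, and condition on the stages before $l$ and on $A^{lj}$. This determines $\Gamma^{lj}$ and leaves the $X_{uv}$, $u\in C_l$, independent and centered. Hoeffding's inequality and Step 1 give $\sum_{u\in C_l}X_{uv}\Gamma_{uw}=O(\log n)$. The same bound holds with $v$ and $w$ exchanged. It also holds for $\sum_{u\in C_l}\Gamma_{uv}\Gamma_{uw}$, by Cauchy--Schwarz. Altogether
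\[
|G_{vw}|=O\big(\sqrt{H_r\log n}/\eps+H_r\log n/\eps\big)=O(\eps/\sqrt\kappa),
\]
so $\widehat G_{vw}=G_{vw}$.

\medskip\noindent\emph{Step 3: conditions (a) and (b).}
For $u\not\sim v$ we now have $Z_{uv}=1-B_{uv}(1+G_{uv}+\phi_u+\psi_v)$. This equals $1$ when $A_{uv}=1$. When $A_{uv}=0$, Step 2 and \eqref{eq:phi} give
\[
|Z_{uv}|=\frac{|p+G_{uv}+\phi_u+\psi_v|}{1-p}\le\frac{p+\eps/2}{1-p}<1.
\]
The blocks of $E$ have zero row and column sums. Hence so do those of $G$ and of $Z$.

\medskip\noindent\emph{Step 4: the large clusters.}
Condition on the first $r$ stages, and in this step restrict all matrices to the large clusters. These have size at least $m_*=\kappa\max(k,\log n)/\eps^2$. Let $N$ equal $B-J$ between clusters and zero inside them. Both $X$ and $N$ have independent centered entries.

After multiplication by $\Delta^{-1/2}$ on both sides, their entries are $O(1/(\eps m_*))$, and the variances in each row sum to $O(k/(\eps^2m_*))$. By (F2),
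\begin{equation}\label{eq:large}
\|\Delta^{-1/2}X\Delta^{-1/2}\|+\|\Delta^{-1/2}N\Delta^{-1/2}\|=O(\kappa^{-1/2}).
\end{equation}

Write $\Gamma_{uv}=B_{uv}(f_{u,c(v)}+f_{v,c(u)})$. Here $f_{u,j}$ is the coordinate of $\phi$ or $\psi$ assigned to $u$ in the block joining its cluster to $C_j$, and $f_{u,c(u)}=0$. Lemma~\ref{lem:bal} and Step 1 give
\[
|f_{u,j}|\le2\Big|\frac1{m_j}\sum_{v\in C_j}X_{uv}\Big|+O(m_*^{-1/2}).
\]
For fixed $u$, the means on the right are independent and centered, with sub-Gaussian norm $O(m_*^{-1/2})$. Applying (F1) to the vector of these means gives
\[
\sum_jf_{u,j}^2=O\big((k+\log n)/m_*\big)=O(1).
\]

Now let $y=Py$, and let $y^j$ agree with $y$ on $C_j$ and vanish elsewhere. Since $y^j$ sums to zero, $y^T\Gamma y=2\sum_{j,u}y_uf_{u,j}(Ny^j)_u$. By Cauchy--Schwarz and \eqref{eq:large},
\begin{align*}
|y^T\Gamma y|&\le2\Big(\sum_{u,j}d(u)y_u^2f_{u,j}^2\Big)^{1/2}\Big(\sum_j\|\Delta^{-1/2}Ny^j\|^2\Big)^{1/2}\\
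&=O(\kappa^{-1/2})\,y^T\Delta y .
\end{align*}
As $E=X-\Gamma$ and $E=PEP$, we obtain $-\Delta\preceq E\preceq\Delta$ on the large clusters.

\medskip\noindent\emph{Step 5: condition (c).}
Let $y\in\mathbb R^n$ have parts $y^1,\dots,y^k$, and let $y^+$ be its restriction to the large clusters. For $l\le r$ put $w^l=\sum_{j>l}E^{lj}y^j$. By definition, $y^TGy=\sum_{l\le r}\|w^l\|^2/d_l$. Hence
\[
y^TZy=\sum_{l\le r}\Big(2\langle y^l,w^l\rangle-\frac{\|w^l\|^2}{d_l}\Big)+(y^+)^TEy^++\sum_j(y^j)^TG^{jj}y^j .
\]
The term with index $l$ in the first sum is at most $d_l\|y^l\|^2$. Together with Step 4 and \eqref{eq:Gjj}, this gives $Z\preceq2\Delta$. Lemma~\ref{lem:cert} now proves Theorem~\ref{thm:upper}.

If $r=0$, then $G=0$ and $Z=E\succeq-\Delta$. The last assertion of Lemma~\ref{lem:cert} then completes the proof of Theorem~\ref{thm:max}.\qed

\section{Proof of Theorem \ref{thm:cp}}
Let $K=RR^T\in\CP$. Its entries lie in $[0,1]$, so the equality case of \eqref{eq:obj} gives
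\begin{equation}\label{eq:cp}
D(K)-D(K^*)=\sum_u\lambda_u(1-K_{uu})+\sum_{x}x^T(\Lambda-W)x,
\end{equation}
where $x$ runs over the columns of $R$. We bound this quadratic form on non-negative vectors.

In this section let $N$ equal $W+\eps J$ between clusters and zero inside them. Its entries are independent, centered and bounded. We first show that w.h.p.
\begin{equation}\label{eq:sparse}
|y^TNy|=O(\sqrt{\log n})\,\|y\|_1\|y\|\qquad\text{for all }y\in\mathbb R^n.
\end{equation}
By (F1) and a union bound, for every $q$, all principal submatrices of $N$ of order $q$ have norm $O(\sqrt{q\log n})$. We use a standard decomposition from compressed sensing (see \cite{PV}). Given $y\ne0$, put $q=\lceil\|y\|_1^2/\|y\|^2\rceil$, and cut $y$ into pieces of $q$ coordinates in order of decreasing magnitude. Each piece after the first has Euclidean norm at most $q^{-1/2}$ times the $\ell_1$ norm of its predecessor. The norms of the pieces therefore sum to at most $\|y\|+\|y\|_1/\sqrt q\le2\|y\|$. Applying the submatrix bound to every pair of pieces proves \eqref{eq:sparse}.

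Now let $x\ge0$, and put
\[
y=Px,\qquad s_i=\sum_{u\in C_i}x_u,\qquad \Sigma=\sum_{i\ne j}s_is_j,\qquad \delta=\sqrt{\frac{\log n}{m_1}}\le\frac\eps{\sqrt\kappa}.
\]
The restriction of $y$ to $C_i$ has $\ell_1$ norm at most $2s_i$, and also at most $\sqrt{m_i}$ times its Euclidean norm. Hence $\|y\|_1^2\le4\Sigma+y^TMy$. Since $\|y\|^2\le y^TMy/m_1$, estimate \eqref{eq:sparse} gives
\[
|y^TNy|=O(\delta)\,(\Sigma+y^TMy).
\]
By Hoeffding's inequality, w.h.p. the mean of every row of $N$ over every cluster is $O(\delta)$. The vector $x-y$ equals $s_j/m_j$ on $C_j$, so
\[
|x^TNx-y^TNy|=|(x+y)^TN(x-y)|=O(\delta)\,\Sigma .
\]
Combining these bounds with \eqref{eq:in}, for large $\kappa$ we get
\[
x^T(\Lambda-W)x=y^TLy+\eps\Sigma-x^TNx\ \ge\ \frac\eps2\,(y^TMy+\Sigma).
\]
Also by \eqref{eq:in}, every $\lambda_u$ is positive. So all terms of \eqref{eq:cp} are non-negative. They all vanish only if $K$ has unit diagonal and each column of $R$ has $y=0$ and $\Sigma=0$. Each column is then a multiple of a single cluster indicator, and $K=K^*$.\qed

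\end{document}
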